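\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\hb}{\widehat b}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Csample}{C_{\mathrm{Thm}2,1}}
\newcommand{\Cbound}{C_{\mathrm{Thm}2,2}}
\newcommand{\Cemerge}{C_{\mathrm{Thm}3}}

\title{A Short Proof of the Convergence and Emergence of\\
In-Context Reinforcement Learning with Chain of Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

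\begin{document}
\maketitle

\begin{abstract}
A linear Transformer with Chain-of-Thought (CoT) generation can evaluate a policy
from one trajectory placed in its context.
Xie, Liu, Chandra and Zhang (2026) proved that its error decays geometrically in the
number of generated tokens, down to a floor set by the length of the trajectory.
Their proof combines two couplings, a blocking argument and the matrix Bernstein inequality.
We give an elementary proof whose probabilistic part is a variance computation,
Chebyshev's inequality and a count of exit times.
It keeps the stepsize range and the geometric rate, and it removes the explicit
dimension term and the $\log n$ factor from the floor and from the required context length $n$.
We also derive their theorem on optimality for the pretraining loss by differentiating
a geometric sum, for stepsizes up to eight times larger.
\end{abstract}

\section{Introduction}

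In in-context reinforcement learning (ICRL), a network with frozen parameters improves on
a new task by reading experience from that task.
Policy evaluation is a setting in which the mechanism can be written down exactly.
\citet{wang2025ictd,wang2025emergence} showed that the layers of a linear Transformer can
carry out temporal difference (TD) learning \citep{sutton1988}, and that such parameters
minimize a reinforcement pretraining loss.
\citet{xie2026cot} replaced depth by Chain-of-Thought (CoT) generation, so that one layer
performs one batch TD update for each token it generates.

The main guarantee of \citet{xie2026cot} is their finite-sample theorem (their Theorem~2,
with the probability supplied by their Lemma~1).
Given $n$ transitions of an ergodic Markov chain with an arbitrary start, it bounds the
error after $k$ tokens by a geometric term in $k$ plus a floor of order $1/n$, up to logarithms.
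Most of the work lies in the dependence between transitions.
Their proof couples the chain to a stationary copy, cuts it into even and odd blocks,
couples the blocks to independent ones, and applies the matrix Bernstein inequality.
One could instead quote a concentration inequality for vector-valued functions of a Markov
chain, but this moves the work into the quoted result (see Section~\ref{sec:related}).

We avoid both routes, and the simplification has three parts.
First, we prove concentration by counting.
A sum that travels far must leave many small balls, at least half of these exits must be
quick, and Chebyshev's inequality makes each quick exit unlikely.
Second, we bound the norm of the empirical iteration matrix once, after which the
finite-sample theorem follows from the triangle inequality.
Third, the same norm bound gives the emergence theorem (their Theorem~3), because the
generated weights are a geometric sum that can be differentiated term by term.
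We use no lemma of \citet{xie2026cot}.
The only facts about Markov chains that we need are the strong Markov property and the
textbook convergence theorem for finite chains.

\section{Background}
\label{sec:background}

The model and the assumptions are those of \citet{xie2026cot}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix,
and $\|\cdot\|_F$ for the Frobenius norm.
Semicolons stack blocks vertically. Logarithms are natural.

\subsection{Markov Reward Processes and Mixing}

A fixed policy $\pi$ induces a transition matrix $P_\pi$ on a finite set $\fS$ and a reward
function $r:\fS\to\R$. The discount factor is $\gamma\in[0,1)$.
The matrix $P_\pi$ is irreducible and aperiodic, with stationary distribution $d_\pi>0$,
and $D_\pi\doteq\operatorname{diag}(d_\pi)$.
A trajectory $\tau_n=(S_0,R_1,\dots,S_n)$ starts from an arbitrary distribution, moves
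according to $P_\pi$, and has $R_{t+1}=r(S_t)$.
We measure mixing by
\begin{equation}
\label{eq:kappa}
\phi(t)\doteq\max_{s}\sum_{s'}\bigl|P_\pi^t[s,s']-d_\pi(s')\bigr|,
\qquad
\kappa\doteq1+2\sum_{t\ge0}\phi(t).
\end{equation}
The convergence theorem for finite irreducible aperiodic chains
\citep[Theorem~4.9]{levin2017} states that $\phi(t)\le c\rho^t$ for some $c<\infty$ and
$\rho\in(0,1)$. Hence $\kappa<\infty$.
For comparisons only, we note that $\kappa\le1+8\tmix$, where $\tmix$ is the usual total
variation mixing time. Indeed, $\phi(t)\le2\cdot2^{-\lfloor t/\tmix\rfloor}$
\citep[Section~4.5]{levin2017}.

\subsection{Linear TD and the MSPBE}

Each state has a feature $x(s)\in\R^d$, and a weight $w$ assigns it the value $x(s)^\top w$.
The matrix $X$ with rows $x(s)^\top$ has full column rank. Put $x_t\doteq x(S_t)$ and
\[
C_x\doteq\max_s\|x(s)\|,\qquad C_R\doteq\max_s|r(s)|,\qquad
G\doteq2C_x\bigl((1+\gamma)C_x+C_R\bigr).
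\]
The population moments and their spectral constants are
\begin{gather*}
A\doteq X^\top D_\pi(I-\gamma P_\pi)X,\qquad b\doteq X^\top D_\pi r,\qquad
C\doteq X^\top D_\pi X,\\
\mu\doteq\lambda_{\min}\bigl(\tfrac12(A+A^\top)\bigr),\qquad L\doteq\|A\|^2 .
\end{gather*}
As in \citet{tsitsiklis1997}, $\mu>0$: for $v\ne0$ and $S_0\sim d_\pi$, Cauchy--Schwarz gives
\[
v^\top Av=\E\bigl[(x_0^\top v)^2\bigr]-\gamma\,\E\bigl[(x_0^\top v)(x_1^\top v)\bigr]
\ge(1-\gamma)\,v^\top Cv>0 .
\]
The TD fixed point $w_*\doteq A^{-1}b$ is therefore well defined.
The mean-squared projected Bellman error (MSPBE) is
\begin{equation}
\label{eq:mspbe}
\fL(w)=\|C^{-1/2}(Aw-b)\|^2=\|W(w-w_*)\|^2,\qquad W\doteq C^{-1/2}A .
\end{equation}
Let $\chi\doteq\|W\|\,\|W^{-1}\|$.

\subsection{Linear Self-Attention with CoT}

The prompt $Z_0\in\R^{(3d+1)\times(n+1)}$ consists of the context columns
$z_t\doteq(x_t;\gamma x_{t+1};R_{t+1};0)$ for $0\le t<n$, followed by the column
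$(0;0;1;w_0)$ with $w_0=0\in\R^d$.
One CoT step forms $Z_{k+1}$ by appending to $Z_k$ the last column of
\begin{equation}
\label{eq:layer}
Z_k+\tfrac1nPZ_k\bigl(Z_k^\top QZ_k\bigr).
\end{equation}
The attention matrices have the block pattern
\[
P=\begin{bmatrix}0_{(2d+1)\times d}&0\\ P_1&0_{d\times(2d+1)}\end{bmatrix},
\qquad
Q=\begin{bmatrix}0_{2d\times2d}&0&\widetilde Q\\ 0&1&0\\ 0&0&0_{d\times d}\end{bmatrix},
\]
where $P_1\in\R^{d\times d}$ and $\widetilde Q\in\R^{2d\times d}$.
The free entries form the parameter $\theta=(P_1,\widetilde Q)\in\R^{3d^2}$.
For a stepsize $\alpha>0$, the parameter $\theta_*$ constructed by \citet{xie2026cot} has
$P_1=\alpha I$ and $\widetilde Q=(-I;I)$.

\section{CoT Generation Is an Affine Recursion}
\label{sec:algo}

The trajectory affects the generated tokens only through the empirical moments
\[
\hB\doteq\frac1n\sum_{t<n}x_t\begin{bmatrix}x_t^\top&\gamma x_{t+1}^\top\end{bmatrix},
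\qquad
\hA\doteq\frac1n\sum_{t<n}x_t(x_t-\gamma x_{t+1})^\top,
\qquad
\hb\doteq\frac1n\sum_{t<n}R_{t+1}x_t .
\]
Each has norm at most $G$.
The next result is Theorem~1 of \citet{xie2026cot}, recorded for every $\theta$ so that we
can differentiate it later.

\begin{theorem}
\label{thm:onestep}
For every $\theta$, the last column of $Z_k$ is $(0;0;1;w_k(\theta))$, where
\begin{equation}
\label{eq:sum}
w_k(\theta)=\sum_{j=0}^{k-1}M(\theta)^jP_1\hb,
\qquad M(\theta)\doteq I+P_1\hB\widetilde Q .
\end{equation}
In particular, $M(\theta_*)=I-\alpha\hA$, and $w_k\doteq w_k(\theta_*)$ follows the batch TD recursion
\begin{equation}
\label{eq:td}
w_{k+1}=w_k+\alpha(\hb-\hA w_k).
\end{equation}
\end{theorem}

Section~\ref{proof:onestep} gives the proof.
It remains to understand the powers of $I-\alpha\hA$.

\section{Convergence with Known Dynamics}
\label{sec:population}

We begin with the population matrix $I-\alpha A$, which contracts with enough room to
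absorb a perturbation.

\begin{lemma}
\label{lem:contraction}
Let $\alpha\in(0,\mu/L]$. Then $\|I-\alpha A\|\le\sqrt{1-\alpha\mu}$.
If also $\|\hA-A\|\le\mu/4$, then
\begin{equation}
\label{eq:q}
\|I-\alpha\hA\|\le q\doteq\sqrt{1-\alpha\mu/2}\le1-\alpha\mu/4 .
\end{equation}
\end{lemma}

Section~\ref{proof:contraction} gives the proof.
When $P_\pi$ is known, \citet{xie2026cot} use $n=|\fS|$ context columns
$\sqrt{d_\pi(s)}\,(x(s);\gamma\bar x(s);r(s);0)$, where
$\bar x(s)\doteq\sum_{s'}P_\pi[s,s']x(s')$.
Let $\bar w_k$ be the weights that $\theta_*$ generates from this context.
The first half of the lemma recovers their Proposition~1.

\begin{proposition}
\label{prop:expect}
If $\eta\doteq\alpha/|\fS|\in(0,\mu/L]$, then
$\fL(\bar w_k)\le\chi^2(1-\eta\mu)^k\fL(\bar w_0)$ for all $k\ge0$.
\end{proposition}

Section~\ref{proof:expect} gives the proof.

\section{Convergence with Unknown Dynamics}
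\label{sec:finite}

We return to a single sampled trajectory and write
\[
\varepsilon_A\doteq\|\hA-A\|,\qquad \varepsilon_b\doteq\|\hb-b\|,\qquad
\varepsilon(\delta)\doteq32\,G\sqrt{\frac{\kappa\log(4/\delta)}{n}} .
\]
The following lemma is the only concentration estimate in the paper.

\begin{lemma}
\label{lem:concentration}
For every initial distribution, every $n\ge1$ and every $\delta\in(0,1)$, the event
$\mathcal E_\delta\doteq\{\max(\varepsilon_A,\varepsilon_b)\le\varepsilon(\delta)/2\}$
has probability at least $1-\delta$.
\end{lemma}

Section~\ref{proof:concentration} gives the proof, which rests on two observations.
The summands of $[\hA\ \ \hb]$ have rank at most one, so their Frobenius and spectral norms
agree and we can treat them as Euclidean vectors at no cost in $d$.
Also, the elementary second moment bound for their centered sum holds from every starting state.
It can thus be applied afresh at each exit time, with no need for stationarity or independence.
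Lemmas~\ref{lem:contraction} and~\ref{lem:concentration} give the main theorem.

\begin{theorem}
\label{thm:finite}
Let $\alpha\in(0,\mu/L]$ and set
\[
\Csample\doteq\kappa\Bigl(\frac{64G}{\mu}\Bigr)^2,\qquad
\Cbound\doteq\max\Bigl\{2\chi^2,\ \frac{32\|W\|^2\max(1,\|w_*\|^2)}{\mu^2}\Bigr\}.
\]
\begin{enumerate}
\item[(i)] On every trajectory with $\varepsilon_A\le\mu/4$, for all $k\ge0$,
\begin{equation}
\label{eq:main}
\fL(w_k)\le\Cbound\Bigl(\bigl(1-\tfrac{\alpha\mu}{2}\bigr)^k\fL(w_0)
+(\varepsilon_A+\varepsilon_b)^2\Bigr).
\end{equation}
\item[(ii)] Let $\delta\in(0,1)$ and $n\ge\Csample\log(4/\delta)$.
On $\mathcal E_\delta$, and hence with probability at least $1-\delta$, for all $k\ge0$,
\[
\fL(w_k)\le\Cbound\Bigl(\bigl(1-\tfrac{\alpha\mu}{2}\bigr)^k\fL(w_0)
+\varepsilon(\delta)^2\Bigr).
\]
\end{enumerate}
\end{theorem}

Section~\ref{proof:finite} gives the proof.
Since $1-u\le e^{-u}$, part (ii) yields $\fL(w_k)\le2\Cbound\,\varepsilon(\delta)^2$ as soon as
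$k\ge\frac{2}{\alpha\mu}\log\bigl(\fL(w_0)/\varepsilon(\delta)^2\bigr)$.

\paragraph{Recovering the original statement.}
\citet{xie2026cot} use a block length $m=\lceil c_1\log(c_2n/\delta)\rceil\ge1$ and an
effective sample size $\neff=\lfloor n/(2m)\rfloor$.
Their Lemma~1 assumes $\neff\ge d+\log(4/\delta)$.
It provides an event of probability at least $1-\delta$ on which
$\varepsilon_A\le\varepsilon_A(\delta)$ and $\varepsilon_b\le\varepsilon_b(\delta)$, where
\[
\max\bigl(\varepsilon_A(\delta),\varepsilon_b(\delta)\bigr)
\le c_3\sqrt{\frac{d+\log(4/\delta)}{\neff}} .
\]
Their Theorem~2 asserts \eqref{eq:main} on that event, with some leading constant and with
floor $(\varepsilon_A(\delta)+\varepsilon_b(\delta))^2$, whenever $\alpha\in(0,\mu/L]$ and
$\neff\ge c_4(d+\log(4/\delta))$.

Both statements follow from ours.
Because $\neff\le n$, Lemma~\ref{lem:concentration} gives their lemma with $c_3=16G\sqrt\kappa$.
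If the blocks are at least one mixing time long, then $\kappa\le9m$ and $c_3=34G$ suffices,
so no mixing factor is hidden in this constant.
For any value of $c_3$, including theirs, the choice $c_4=16c_3^2/\mu^2$ forces
$\varepsilon_A\le\mu/4$ on their event. Part (i) then gives their theorem.

\section{Emergence from the Same Contraction}
\label{sec:emergence}

Let $\fD$ consist of $N$ trajectories of length $n$ from the same Markov reward process.
The pretraining loss of \citet{xie2026cot} is the empirical update norm
\begin{align*}
J_k(\theta;\fD)&\doteq\frac1N\sum_{\tau_n\in\fD}\|\Delta_k(\theta;\tau_n)\|,\\
\Delta_k(\theta;\tau_n)&\doteq\frac1n\sum_{t<n}
\bigl(R_{t+1}+\gamma x_{t+1}^\top w_k(\theta)-x_t^\top w_k(\theta)\bigr)\,
\nabla_\theta\bigl(x_t^\top w_k(\theta)\bigr),
\end{align*}
where $w_k(\theta)$ is generated from $\tau_n$.

\begin{theorem}
\label{thm:emergence}
Let $\alpha\in(0,\mu/L]$, $\delta\in(0,1)$ and $n\ge\Csample\log(4N/\delta)$.
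There is a constant $\Cemerge$, depending only on $\alpha$, $\mu$ and $G$, such that with
probability at least $1-\delta$,
\[
J_k(\theta_*;\fD)\le\Cemerge\bigl(1-\tfrac{\alpha\mu}{2}\bigr)^{k/2}
\qquad\text{for all }k\ge0 .
\]
In particular, $J_k(\theta_*;\fD)\to0$ on this event.
\end{theorem}

Section~\ref{proof:emergence} gives the proof.
The loss is nonnegative, so $\theta_*$ is asymptotically a global minimizer.
Theorem~3 of \citet{xie2026cot} asserts this limit for $\alpha\le\mu/(8L)$ and
$\neff\ge c_5(d+\log(4N/\delta))$.
With $c_5=\Csample$, those hypotheses imply ours.
Their bound on the batch TD fixed points carries over as well.

\begin{corollary}
\label{cor:bridge}
Under the hypotheses of Theorem~\ref{thm:emergence}, with probability at least $1-\delta$,
every trajectory in $\fD$ has $\hA$ invertible and
$\fL(\hA^{-1}\hb)\le\Cbound\,\varepsilon(\delta/N)^2$.
\end{corollary}

Section~\ref{proof:bridge} gives the proof.

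\section{Related Works}
\label{sec:related}

The closest work is \citet{xie2026cot}, to whom the model, the construction and the original
forms of all three theorems are due.
They build on \citet{wang2025ictd,wang2025emergence} and on the CoT prompt of \citet{huang2025}.
Our proofs of Theorem~\ref{thm:onestep} and of the population contraction are the same
standard calculations as theirs. Table~\ref{tab:compare} lists the steps that differ.
Other recent papers treat softmax attention \citep{xie2026softmax}, off-policy control
\citep{mo2026} and context compression \citep{zhao2026}.
The last of these also writes batch TD iterates as a geometric sum.
We know of no other proof of the finite-sample theorem or the emergence theorem.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{p{0.15\linewidth}p{0.42\linewidth}p{0.32\linewidth}}
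\toprule
Step&\citet{xie2026cot}&This paper\\
\midrule
Concentration&
Doeblin coupling, $\beta$-mixing, even and odd blocks, Berbee coupling and matrix Bernstein,
for $\hA$ and then for $\hb$&
One second moment bound, Chebyshev's inequality and a union bound\\[3pt]
Convergence&
Squared error recursion, with a cross term and an iterate-dependent perturbation to absorb&
Triangle inequality with a constant forcing term\\[3pt]
Emergence&
Six lemmas on empirical curvature, residuals, parameter norms, iterates and Jacobians&
Product rule applied to \eqref{eq:sum}\\
\bottomrule
\end{tabular}
\end{table}

Inequalities like Lemma~\ref{lem:concentration} are known, and we do not claim its statement as new.
\citet[Lemma~9]{durmus2022} bound the expected norm of the sum and then invoke the bounded
differences inequality of \citet{paulin2015}, which is proved with Marton couplings and a
martingale argument.
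\citet{kachaiev2026learning}, extending \citet{glynn2002}, solve a Poisson equation and then
invoke concentration for vector-valued martingales, a theory developed by \citet{pinelis1994}.
On that route, the plain bound of order $\kappa G$ on the martingale increments yields a
factor $\kappa$ where Lemma~\ref{lem:concentration} has $\sqrt\kappa$.
\citet{kachaiev2026short} gives a short operator proof of Hoeffding's inequality for
real-valued functions of a chain.
Each of these routes rests on an exponential moment estimate.
Our proof uses no exponential moment, martingale or coupling, and it quotes no tail
inequality other than Chebyshev's.

The devices in that proof also have precedents.
Cutting a Markov path at successive exit times is standard in heat kernel estimates
\citep{barlow1989}.
Comparing a stopped sum with the final sum is the idea behind Ottaviani's maximal inequality.
Nearest in spirit is \citet{kuszmaul2025}, who derives Chernoff bounds from Chebyshev's
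inequality, stopping times and a union bound of the form $(4p)^\ell$.
His argument for independent coins first proves an exponential tail within fixed groups and
then combines the groups.
We count quick exits directly, in one stage, for vector-valued Markov sums.

\section{Conclusion}

The convergence and emergence theorems for in-context TD with CoT both follow from the
inequality $\|I-\alpha\hA\|\le\sqrt{1-\alpha\mu/2}$.
A second moment bound and a count of exit times show that it holds with high probability,
and they give a floor of order $\kappa\log(4/\delta)/n$.
The dimension enters only through the feature bound and the population quantities in the constants.
We have not optimized numerical factors.
As in the original work, the attention is linear, and the emergence theorem concerns the
value of the loss at $\theta_*$ rather than the behavior of a training algorithm.

\appendix

\section{Proofs in Section~\ref{sec:algo}}

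\subsection{Proof of Theorem~\ref{thm:onestep}}
\label{proof:onestep}

\begin{proof}
Suppose inductively that all columns after the context have the form $(0;0;1;\,\cdot\,)$,
and let $z=(0;0;1;w)$ be the last one.
The matrix $P$ sends these columns to zero. For a context column,
\[
Pz_t=(0;0;0;P_1x_t),\qquad
z_t^\top Qz=R_{t+1}+\begin{bmatrix}x_t^\top&\gamma x_{t+1}^\top\end{bmatrix}\widetilde Qw .
\]
By \eqref{eq:layer}, the appended column is
\[
z+\frac1n\sum_{t<n}(Pz_t)(z_t^\top Qz)=\bigl(0;0;1;M(\theta)w+P_1\hb\bigr).
\]
Starting from $w_0=0$ gives \eqref{eq:sum}.
At $\theta_*$ we have $P_1=\alpha I$ and $\hB\widetilde Q=-\hA$, which gives \eqref{eq:td}.
\end{proof}

\section{Proofs in Section~\ref{sec:population}}

\subsection{Proof of Lemma~\ref{lem:contraction}}
\label{proof:contraction}

\begin{proof}
For a unit vector $v$,
\[
0\le\|(I-\alpha A)v\|^2\le1-2\alpha\mu+\alpha^2L\le1-\alpha\mu .
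\]
This is the first claim.
If $\|\hA-A\|\le\mu/4$, it gives $\|I-\alpha\hA\|\le\sqrt{1-\alpha\mu}+\alpha\mu/4$.
The square root has slope at least $1/2$ on $(0,1]$, so
$\sqrt{1-\alpha\mu}+\alpha\mu/4\le q$ and $q+\alpha\mu/4\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expect}}
\label{proof:expect}

\begin{proof}
The calculation in Section~\ref{proof:onestep} applies to this context, with $(A,b)/|\fS|$
in place of $(\hA,\hb)$.
Thus $\bar w_k-w_*=(I-\eta A)^k(\bar w_0-w_*)$.
Apply Lemma~\ref{lem:contraction} with stepsize $\eta$, and then \eqref{eq:mspbe}.
\end{proof}

\section{Proofs in Section~\ref{sec:finite}}

\subsection{Proof of Lemma~\ref{lem:concentration}}
\label{proof:concentration}

\begin{proof}
Give $\R^{d\times(d+1)}$ the Frobenius inner product, and define
\[
g(s,s')\doteq x(s)\begin{bmatrix}(x(s)-\gamma x(s'))^\top&r(s)\end{bmatrix}
-\begin{bmatrix}A&b\end{bmatrix}.
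\]
The first term is an outer product of Frobenius norm at most $G/2$.
The second is its mean under $d_\pi(s)P_\pi[s,s']$.
So $g$ has mean zero under this law, and $\|g\|_F\le G$.
Let the chain run forever, and put $g_t\doteq g(S_t,S_{t+1})$ and $U_t\doteq\sum_{j<t}g_j$.
Then $U_n=n[\hA-A\ \ \hb-b]$, so $\max(\varepsilon_A,\varepsilon_b)\le\|U_n\|_F/n$.

Set $\ell\doteq\lceil\log(1/\delta)\rceil$ and $\sigma\doteq G\sqrt{\kappa n/\ell}$.
Since $1\le\ell\le\log(4/\delta)$, we have $16\ell\sigma/n\le\varepsilon(\delta)/2$.
It therefore suffices to show
\begin{equation}
\label{eq:tail}
\Pr\bigl(\|U_n\|_F>16\ell\sigma\bigr)\le e^{-\ell}.
\end{equation}
If $\ell>n$, this holds because $\|U_n\|_F\le nG\le\ell\sigma$.
Assume $\ell\le n$, so that $G\le\sigma$.

\medskip\noindent\textbf{Second moment.}
Let $\bar g(s)\doteq\sum_{s'}P_\pi[s,s']g(s,s')$, so that $\|\bar g\|_F\le G$ and
$\sum_sd_\pi(s)\bar g(s)=0$. For $i<j$,
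\[
\E[g_j\mid S_0,\dots,S_{i+1}]
=\sum_s\bigl(P_\pi^{\,j-i-1}[S_{i+1},s]-d_\pi(s)\bigr)\bar g(s).
\]
As $g_i$ is a function of $(S_i,S_{i+1})$, it follows that
$\E\langle g_i,g_j\rangle\le G^2\phi(j-i-1)$.
Expanding the square and using \eqref{eq:kappa},
\begin{equation}
\label{eq:variance}
\E\|U_t\|_F^2\le\kappa G^2t\le\sigma^2
\qquad\text{for every }t\le n/\ell\text{ and every initial distribution.}
\end{equation}

\medskip\noindent\textbf{A quick exit is unlikely.}
Define the exit times $T_0\doteq0$ and
\[
T_i\doteq\inf\bigl\{t>T_{i-1}:\|U_t-U_{T_{i-1}}\|_F>7\sigma\bigr\},
\]
with $T_i=\infty$ if there is no such $t$.
Call the $i$-th exit \emph{quick} if $T_i<\infty$ and $T_i-T_{i-1}\le n/\ell$.

Let $h\doteq\lfloor n/\ell\rfloor$ and $T\doteq\min(T_1,h)$.
Given the path up to time $T$, the difference $U_h-U_T$ is a sum of $h-T$ terms along a chain
started at $S_T$.
By \eqref{eq:variance}, both $U_h$ and $U_h-U_T$ have second moment at most $\sigma^2$.
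Their difference $U_T$ thus has second moment at most $4\sigma^2$.
For every initial distribution, Chebyshev's inequality now gives
\begin{equation}
\label{eq:quick}
\Pr(\text{the first exit is quick})=\Pr\bigl(\|U_T\|_F>7\sigma\bigr)\le\tfrac4{49}.
\end{equation}

\medskip\noindent\textbf{Counting exits.}
Each step has norm at most $G\le\sigma$.
So from time $T_{i-1}$ up to and including time $T_i$, the sum stays within $8\sigma$ of
$U_{T_{i-1}}$.
Hence $\|U_n\|_F>16\ell\sigma$ forces $T_{2\ell}<n$.
In that case fewer than $\ell$ of the first $2\ell$ exits take longer than $n/\ell$, so at
least $\ell$ of them are quick.

By \eqref{eq:quick} and the strong Markov property at $T_{i-1}$, the $i$-th exit is quick
with conditional probability at most $4/49$, whatever happened at the earlier exits.
Any $\ell$ prescribed exits are therefore all quick with probability at most $(4/49)^\ell$.
A union bound yields
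\[
\Pr\bigl(\|U_n\|_F>16\ell\sigma\bigr)
\le\binom{2\ell}{\ell}\Bigl(\frac4{49}\Bigr)^{\ell}
\le\Bigl(\frac{16}{49}\Bigr)^{\ell}\le e^{-\ell},
\]
which is \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{proof:finite}

\begin{proof}
By \eqref{eq:td},
\[
w_{k+1}-w_*=(I-\alpha\hA)(w_k-w_*)+\alpha(\hb-\hA w_*).
\]
Since $Aw_*=b$, we have $\|\hb-\hA w_*\|\le\varepsilon_b+\varepsilon_A\|w_*\|$.
If $\varepsilon_A\le\mu/4$, then \eqref{eq:q} holds and $\alpha\sum_{j\ge0}q^j\le4/\mu$. Hence
\[
\|w_k-w_*\|\le q^k\|w_0-w_*\|+\frac4\mu\bigl(\varepsilon_b+\varepsilon_A\|w_*\|\bigr).
\]
By \eqref{eq:mspbe}, this implies
\[
\sqrt{\fL(w_k)}\le\chi q^k\sqrt{\fL(w_0)}
+\frac{4\|W\|\max(1,\|w_*\|)}{\mu}\,(\varepsilon_A+\varepsilon_b).
\]
Squaring and using $(u+v)^2\le2u^2+2v^2$ proves (i).
The hypothesis of (ii) says exactly that $\varepsilon(\delta)/2\le\mu/4$.
On $\mathcal E_\delta$, part (i) therefore applies, with
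$\varepsilon_A+\varepsilon_b\le\varepsilon(\delta)$.
\end{proof}

\section{Proofs in Section~\ref{sec:emergence}}

\subsection{Proof of Theorem~\ref{thm:emergence}}
\label{proof:emergence}

\begin{proof}
By Lemma~\ref{lem:concentration} and a union bound, with probability at least $1-\delta$ the
event $\mathcal E_{\delta/N}$ holds for all $N$ trajectories.
Work on this event and fix one trajectory.
It has $\varepsilon_A\le\mu/4$, so $M\doteq I-\alpha\hA$ satisfies $\|M\|\le q<1$.
Since $\alpha\hA=I-M$, the sum \eqref{eq:sum} telescopes to give
\begin{equation}
\label{eq:residual}
\hb-\hA w_k=\hb-(I-M)\sum_{j<k}M^j\hb=M^k\hb .
\end{equation}

Let $u=(u_P,u_Q)$ be a unit vector in parameter space, so that both matrix blocks have
spectral norm at most one.
Write $\partial$ for the derivative at $\theta_*$ in the direction $u$.
Then $\partial M=-u_P\hA+\alpha\hB u_Q$ has norm at most $(1+\alpha)G$.
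The product rule gives $\|\partial(M^j)\|\le jq^{j-1}(1+\alpha)G$.
Differentiating \eqref{eq:sum}, we obtain
\[
\|\partial w_k\|\le\sum_{j\ge0}\bigl(jq^{j-1}\alpha(1+\alpha)G^2+q^jG\bigr)
=\frac{\alpha(1+\alpha)G^2}{(1-q)^2}+\frac{G}{1-q}\doteq K .
\]
By the definition of $\Delta_k$ and by \eqref{eq:residual},
\[
\langle\Delta_k(\theta_*;\tau_n),u\rangle
=\langle\hb-\hA w_k,\partial w_k\rangle\le GKq^k .
\]
Maximizing over $u$ and averaging over $\fD$ proves the theorem with $\Cemerge\doteq GK$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bridge}}
\label{proof:bridge}

\begin{proof}
On the event of the preceding proof, each $\hA$ is invertible because $\|I-\alpha\hA\|<1$.
By \eqref{eq:residual}, $w_k\to\hA^{-1}\hb$.
Let $k\to\infty$ in Theorem~\ref{thm:finite}(ii), applied with $\delta/N$ in place of $\delta$.
\end{proof}

\end{document}
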